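# On the Simultaneous Polarization of Rényi Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary memoryless source with side information, the Jizba–Arimitsu conditional Rényi entropy of any fixed order is known to polarize under Arıkan's transform. We determine how fast this happens and relate the different orders. At each order in $(0,\infty)$ and for every $\gamma<1/2$, all but a polynomially small fraction of the $N$ sub-channels have entropy within $2^{-N^\gamma}$ of 0 or 1. The exponent $1/2$ is exact for non-extremal sources. For finite output alphabets, along almost every path of the polarization tree, all but finitely many orders in $[1,\infty]$ polarize simultaneously, and the exceptional orders in $(0,1)$ form a relatively closed null set. If, in addition, more reliable outputs are never less likely, then the entropy of every sub-channel is nonincreasing in the real order $\alpha\ge1$. On this range the limit then has at most one jump, whose law we find. Monotonicity can fail between orders below 1.

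## I. Introduction

Channel and source polarization [1], [2] turn $N$ independent copies of a binary source into $N$ synthetic sub-channels, almost all of which have conditional Shannon entropy near 0 or 1. Zheng, Liu and Ling [3] found the same phenomenon for Rényi entropy, and observed that a sub-channel can approach 1 at one order and 0 at another. What happens at the orders in between, and how quickly are the extremal states reached?

We use the same entropy as [3]. Throughout, $X\in\mathbb F_2$, the alphabet $\mathcal Y$ is countable, $P_Y(y)>0$ for all $y$, and $\log$ has base 2. We consider positive orders only.

**Definition 1** (conditional Rényi entropy [4]). For $\alpha\in(0,\infty)\setminus\{1\}$ with $\sum_yP_Y(y)^\alpha<\infty$, let
$$H_\alpha(X|Y)=\frac1{1-\alpha}\log\frac{\sum_{x,y}P_{X,Y}(x,y)^\alpha}{\sum_yP_Y(y)^\alpha}.$$
$H_1$ is the conditional Shannon entropy. For finite $\mathcal Y$, $H_\infty$ is the limit as $\alpha\to\infty$.

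The main theorem of [3] states that, for fixed $\alpha$ and $\delta$, the fractions of sub-channels with entropy above $1-\delta$ and below $\delta$ tend to $H_\alpha(X|Y)$ and $1-H_\alpha(X|Y)$. The rate was left open there. Hirche [5] gave another proof through optimal information combining bounds, and noted that it extends to non-stationary channels. Those bounds were developed further in [6]. These polarization theorems treat one order at a time and give no rate.

At order 1 the rate is well understood. The exponent $1/2$ is due to Arıkan and Telatar [7], the second-order term to Hassani, Mori, Tanaka and Urbanke [8], and polynomial convergence to [9]–[12].

The closest work on comparing orders is by Vijay, Colmenarez and Lee [13]. Studying stabilizer codes, they use the Harris and Griffiths–Kelly–Sherman inequalities to prove monotonicity along the *integer* orders for entropy differences of linear functions of independent noise bits. We claim no novelty for the comparison of integer orders on the binary symmetric channel (BSC). Their argument uses an integer number of replicas, whereas locating the transition between the two states requires real orders.

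In this paper we strengthen the theorem of [3] in three ways.

- Theorem 1 gives the rate at every order in $(0,\infty)$, with polynomial convergence and the exact second-order term.
- Theorem 2, our main result, treats all orders at once for finite $\mathcal Y$. Almost surely, the entropy of a sub-channel, as a function of $\alpha\in[1,\infty]$, converges to a $\{0,1\}$-valued step function away from finitely many *critical orders*.
- Theorem 3 concerns finite $\mathcal Y$ when more reliable outputs are never less likely, as on the BSC. The polarized sets of orders $\alpha\ge1$ are then nested at every block-length, which determines their joint limit law. Proposition 2 shows that the bound 1 cannot be lowered for this class.

The main new tool is a Griffiths-type correlation inequality for the polar recursion, valid at every real order above 1 (Lemmas 3 and 4).

## II. Polarization at a Fixed Order

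In this section $\alpha$ lies in a compact interval $J\subset(0,\infty)$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $J$.

### A. The Basic Polar Transformation

The *bias* of an output $y$ is $a_y=|P_{X|Y}(0|y)-P_{X|Y}(1|y)|$. As in [5], we give $y$ a probability proportional to $P_Y(y)^\alpha$. The resulting law $\nu$ of $a_y$ is the order-$\alpha$ *profile* of the source. More generally, a profile is any probability measure on $[0,1]$. We write $\nu(f)=\int f\,d\nu$ and extend functions on $[0,1]$ evenly to $[-1,1]$.

The entropy $H_\alpha(X|Y)$ equals
$$h(\nu)=1-\frac{\log\nu(\kappa)}{\alpha-1},\qquad \kappa(a)=\frac{(1+a)^\alpha+(1-a)^\alpha}2,\tag{1}$$
extended continuously to $\alpha=1$. This expression lies in $[0,1]$ and is jointly continuous in $\alpha$ and $\nu$, for the weak topology. For fixed $\nu$ it is nonincreasing in $\alpha$, because $1-h(\nu)$ is the Rényi divergence of $\nu(da)(1\pm a)/2$ from $\nu(da)/2$, and Rényi divergence is nondecreasing in the order [14]. Let $\mathsf e(a)=h(\delta_a)$, the Rényi entropy of a bit of bias $a$. Then
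$$2^{(1-\alpha)h(\nu)}=\nu\big(2^{(1-\alpha)\mathsf e}\big),\quad\text{and } h(\nu)=\nu(\mathsf e)\text{ when }\alpha=1.\tag{2}$$

Two independent copies of a source give the minus source $(X_1\oplus X_2;\,Y_1,Y_2)$ and the plus source $(X_2;\,Y_1,Y_2,X_1\oplus X_2)$. Define
$$L_b^-f(a)=f(ab),\qquad L_b^+f(a)=\frac12\sum_{\sigma=\pm1}(1+\sigma ab)^\alpha f\Big(\frac{a+\sigma b}{1+\sigma ab}\Big),$$
omitting terms of weight zero. Both expressions are symmetric in $a,b$. Put $L_\nu^\pm=\int L_b^\pm\,\nu(db)$. By Bayes' rule, the profiles of the two new sources are given by
$$\nu^\pm(f)=\nu(L^\pm_\nu f)\big/\nu(L^\pm_\nu1).\tag{3}$$
Finally, let
$$z(a)=(1-a^2)^{\alpha/2},\qquad Z=\nu(z)/\nu(\kappa),\qquad T=\nu(a^2).$$
Both $Z$ and $T$ lie in $[0,1]$. A superscript $\pm$ denotes evaluation at $\nu^\pm$.

**Lemma 1.** *For every profile, $h^-+h^+=2h$ and $h^+\le h\le h^-$. If $\delta\le h\le1-\delta$, then $h^--h\ge c(J,\delta)>0$. Moreover, for some $p=p(J)\ge1$,*
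$$Z^+=Z^2,\quad Z^-\asymp Z,\qquad T^-=T^2,\quad T^+\asymp T,\quad T^+=2T+O(T^2),\tag{4}$$
$$cZ^p\le h\le CZ^{1/p},\qquad 1-h\asymp T.\tag{5}$$

*Proof.* (I) Direct substitution gives
$$L_b^+1(a)=\kappa(ab),\qquad L_b^+\kappa(a)=\kappa(a)\kappa(b),\qquad L_b^+z(a)=z(a)z(b).$$
Thus $Z^+=Z^2$ and $\nu^-(\kappa)\nu^+(\kappa)=\nu(\kappa)^2$. The latter is the chain rule $h^-+h^+=2h$ of [3], which extends to $\alpha=1$ by continuity.

The function $\mathsf e$ is strictly decreasing on $[0,1]$ and $ab\le a$. So (2) gives $h^->h$ unless $\nu$ is $\delta_0$ or $\delta_1$, in which case $h^-=h$. The uniform gap follows from the compactness of $J$ and of the set of profiles.

(II) We have $\kappa\asymp1$ and $z(a)\le z(ab)\le2^{\alpha/2}(z(a)+z(b))$, so $Z^-\asymp Z$. Clearly $T^-=T^2$. For $f(a)=a^2$,
$$L_b^+f(a)=a^2+b^2+O(a^2b^2),\qquad\kappa(ab)=1+O(a^2b^2).$$
These follow from Taylor's formula if $ab\le1/2$, and from boundedness otherwise. The term $\sigma=1$ also gives $L_b^+f(a)\ge a^2/2$. This proves (4).

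(III) By (2), $h\asymp\nu(\mathsf e)$ and $1-h\asymp\nu(1-\mathsf e)$. Monotonicity in the order gives, uniformly on $J$,
$$1-\mathsf e(a)\asymp a^2,\qquad c(1-a^2)\le\mathsf e(a)\le C(1-a^2)^{\min(1/2,\,\min J)}.$$
For $v=1-a^2$ and $0<s\le t$ we have $\nu(v^t)\le\nu(v^s)\le\nu(v^t)^{s/t}$. This proves (5). ∎

### B. Recursive Polar Transformation

Let $N=2^n$ and $U^{1:N}=X^{1:N}\mathbf G_N$, where $\mathbf G_N$ is Arıkan's matrix [1]. Up to a relabelling of outputs, the $N$ sub-channels $(U^i;\,Y^{1:N},U^{1:i-1})$ are the sources obtained from the $2^n$ sequences of minus and plus steps.

Let $B_1,B_2,\dots$ be independent uniform signs, called the *path*, and let $h_n=h_n(\alpha)$ be the entropy after its first $n$ steps. Thus $h_n(\alpha)=H_\alpha(U^i|Y^{1:N}U^{1:i-1})$ for a uniformly random index $i$, the same for all orders. It is a martingale with $h_0=H_\alpha(X|Y)$. Define $Z_n,T_n$ in the same way.

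Let $S_n$ and $S_n'$ count the plus and minus steps among the first $n$. Put
$$\ell_n=\log\frac1{Z_n},\quad\ell'_n=\log\frac1{T_n},\quad R_k=\sum_{j\ge k}2^{S_k-S_j},\quad R'_k=\sum_{j\ge k}2^{S'_k-S'_j}.$$
Suppose $0<h_0<1$. By (4), $2^{-S_j}\ell_j$ is unchanged by a plus step and changes by at most $C_02^{-S_j}$ at a minus step, where $C_0=C_0(J)$. The same reasoning applies to $\ell'_j$. So for $n\ge k$,
$$|2^{S_k-S_n}\ell_n-\ell_k|\le C_0R_k,\qquad|2^{S'_k-S'_n}\ell'_n-\ell'_k|\le C_0R'_k.\tag{6}$$

Each of $R_k,R_k'$ has the law of $\sum_{j\ge0}2^{-j}G_j$, with $G_j$ independent geometric variables on $\{1,2,\dots\}$ of mean 2. Hence $\mathbb ER_k=4$ and, by convexity, $\mathbb E\exp(R_k/4)\le\mathbb E\exp(G_0/2)<\infty$.

Call a time $k$ *good* if $R_k,R'_k\le9$. This event has positive probability and depends only on the steps after time $k$. Call a path *regular* if every finite word of signs occurs infinitely often ending at a good time. By the ergodic theorem, almost every path is regular.

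The limits in the next lemma are modelled on the Green function of polynomial dynamics.

**Lemma 2.** *Let $0<h_0<1$. On a regular path, the limits $\Lambda=\lim2^{-S_n}\ell_n$ and $\Lambda'=\lim2^{-S_n'}\ell'_n$ exist uniformly in $\alpha\in J$. Exactly one of the following holds, where the $O(1)$ terms may depend on the path, the order and the source.*

- *(Case 1) $\Lambda>0$, $h_n\to0$, and $\log\log(1/h_n)=S_n+O(1)$.*
- *(Case 2) $\Lambda'>0$, $h_n\to1$, and $\log\log(1/(1-h_n))=S'_n+O(1)$.*
- *(Case 3) $\Lambda=\Lambda'=0$, and $h_n$ tends to 0 along one sequence of times and to 1 along another. These sequences depend only on the path and on $J$.*

*Proof.* On a regular path $R_0,R'_0<\infty$, so (6) gives uniform convergence. The conclusions of Cases 1 and 2 follow from (5), and they exclude each other.

If $\Lambda=\Lambda'=0$, then (6) gives $\ell_k,\ell_k'\le9C_0$ at each good time $k$. By (5), $h_k\in[\delta,1-\delta]$ for some $\delta=\delta(J)>0$. Given $\varepsilon>0$, the gap in Lemma 1 provides $m=m(J,\varepsilon)$ such that $m$ plus steps take every entropy at most $1-\varepsilon$ below $\delta$. Therefore $h_{k-m}>1-\varepsilon$ whenever $m$ consecutive plus steps end at a good time $k$. This happens infinitely often. Runs of minus steps likewise give infinitely many times with $h_n<\varepsilon$. ∎

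**Theorem 1.** *Let $0<\gamma<1/2$. There are $c,C>0$, depending only on $J$ and $\gamma$, such that for every binary source and every $\alpha\in J$ with $\sum_yP_Y(y)^\alpha<\infty$,*
$$\big|\Pr[h_n\le2^{-N^\gamma}]-(1-h_0)\big|\le CN^{-c},\qquad\big|\Pr[1-h_n\le2^{-N^\gamma}]-h_0\big|\le CN^{-c}.\tag{7}$$
*If $0<h_0<1$, $t\in\mathbb R$ and $\delta_n=2^{-2^{(n+t\sqrt n)/2}}$, then*
$$\Pr[h_n\le\delta_n]\to(1-h_0)Q(t),\qquad\Pr[1-h_n\le\delta_n]\to h_0Q(t),\tag{8}$$
*where $Q$ is the standard Gaussian tail function.*

*Proof.* We adapt the square-root potential of [9], [12] and the bootstrapping of [7], [8]. The process is constant if $h_0\in\{0,1\}$, so assume $0<h_0<1$.

(I) Let $V_n=\sqrt{h_n(1-h_n)}$, which is a supermartingale. Fix $m$ with $2^m\ge2p^2$. By (4) and (5), $m$ plus steps give $h_m\le Ch_0^2$. Applying Cauchy–Schwarz to the other $2^m-1$ words, we get
$$\mathbb EV_m\le\sqrt{(1-2^{-m})h_0}+Ch_0.$$
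Using $m$ minus steps gives the same bound with $1-h_0$ in place of $h_0$. Hence $\mathbb EV_m/V_0$ is bounded away from 1 when $h_0$ is close to 0 or 1. For the remaining $h_0$, the same follows from the gap in Lemma 1 and the strict concavity of $\sqrt{h(1-h)}$. Iteration gives $\mathbb EV_n\le C2^{-cn}$. In particular, the martingale $h_n$ converges almost surely to 0 or 1, and to 1 with probability $h_0$.

(II) Choose $\varepsilon>0$ with $(1-\varepsilon)/2>\gamma$, and let $k=\lfloor\varepsilon n\rfloor$. For a small $c_1>0$, each of the following fails with probability exponentially small in $n$:
$$\max(\ell_k,\ell'_k)\ge2c_1n,\qquad C_0\max(R_k,R'_k)\le c_1n,\qquad\min(S_n-S_k,\,S'_n-S'_k)\ge\gamma n.$$
For the first, use (I), Markov's inequality and (5). For the second, use the exponential moment of $R_k$. For the third, use Hoeffding's inequality.

When all three hold, (6) gives $\max(\ell_n,\ell_n')\ge c_1nN^\gamma$. By (5), $\min(h_n,1-h_n)\le2^{-N^\gamma}$ for large $n$. Since $\mathbb Eh_n=h_0$, this proves (7).

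(III) The variable $(2S_n-n)/\sqrt n$ is asymptotically standard normal. It is asymptotically independent of each event determined by finitely many steps and hence, by approximation, of the event $\{h_n\to0\}$. Now (8) follows from (I) and Lemma 2. ∎

## III. Polarization at All Orders

From now on $\mathcal Y$ is finite, so that $h_n(\alpha)$ is continuous on $(0,\infty]$.

### A. Further Properties of the Basic Transformation

Two real families $(f_j),(g_j)$ are *similarly ordered* if $(f_i-f_j)(g_i-g_j)\ge0$ for all $i,j$. We recall two classical inequalities.

**Proposition 1.** *(Chebyshev) Similarly ordered families have nonnegative covariance under any probability weights.*

*(FKG [15]) Consider a probability on a product of two finite subsets of $[0,\infty)$, with mass $\mu_1(s)\mu_2(t)K(s,t)$, where $K>0$ and $\partial_s\partial_t\ln K\ge0$ on $[0,\infty)^2$. Any two functions that are nondecreasing in each coordinate have nonnegative covariance. The case $K=1$ is Harris's inequality.*

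For Lemmas 3 and 4, fix $\alpha>1$ and let $\nu$ be a nonzero positive measure with finite support in $[0,1)$. Differentiating $\kappa$ gives
$$\frac{\kappa'(a)}{\kappa(a)}=\frac{\alpha r(a)}{1+ar(a)},\qquad r(a)=\tanh\big((\alpha-1)\operatorname{artanh}a\big).\tag{9}$$
In particular, $a\kappa'(a)/\kappa(a)$ is nondecreasing on $[0,1)$.

Write $a=\tanh s$, $b=\tanh t$ and $\hat f(s)=\cosh^\alpha(s)f(\tanh s)$. Then
$$\widehat{L_b^+f}(s)=\frac{\hat f(s+t)+\hat f(s-t)}{2\cosh^\alpha t}.\tag{10}$$
So $L_\nu^+$ acts on $\hat f$ by convolution with a positive, symmetric, finitely supported measure.

Let $\mathcal K$ be the set of nonempty finite sums $\psi(a)=\sum_j\rho_j\kappa(c_ja)$ with $\rho_j>0$ and $c_j\in[0,1)$. These functions are positive, even and convex. By (10), $\psi\in\mathcal K$ exactly when $\hat\psi$ is the convolution of $\cosh^\alpha$ with a measure of the kind just described. Hence both operators $L_\nu^\pm$ preserve $\mathcal K$.

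**Definition 2.** Let $\psi\in\mathcal K$ and let $\phi$ be smooth and even on $(-1,1)$. The pair $(\psi,\phi)$ is *admissible* if $\Psi=\hat\psi$ and $\Phi=\hat\phi$ satisfy
$$\Psi\Phi''\ge\Phi\Psi''\quad\text{on }\mathbb R.\tag{11}$$

In the variable $a$, the Wronskian $\Psi\Phi'-\Phi\Psi'$ equals
$$W(a)=(1-a^2)^{1-\alpha}(\psi\phi'-\phi\psi')(a).$$
Condition (11) says that this odd function is nondecreasing. This has two consequences. For an admissible pair, $W\ge0$ on $[0,1)$, so $\phi/\psi$ is nondecreasing there. Also, $(1,\phi)$ is admissible for every smooth even convex $\phi$.

**Lemma 3.** *For $\psi\in\mathcal K$, the ratio $q=\Psi''/\Psi$ is nondecreasing in $|s|$. If $(\psi,\phi)$ is admissible, then so are $(L_\nu^+\psi,L_\nu^+\phi)$ and $(L_\nu^-\psi,L_\nu^-\phi)$.*

*Proof.* (I) Suppose finitely many pairs $(\Psi_j,\Phi_j)$ with $\Psi_j>0$ satisfy (11) at a point. Suppose also that $q_j=\Psi_j''/\Psi_j$ and $g_j=\Phi_j/\Psi_j$ are similarly ordered at that point. Then the sums satisfy (11) there, because Chebyshev's inequality gives
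$$\sum_j\Psi_j\sum_j\Phi_j''\ \ge\ \sum_j\Psi_j\sum_jq_jg_j\Psi_j\ \ge\ \sum_j\Phi_j\sum_j\Psi_j''.$$

(II) Suppose $(\psi,\phi)$ is admissible and its ratio $q$ is nondecreasing in $|s|$. For translates of $(\Psi,\Phi)$ by $t_j$, both $q_j$ and $g_j$ are nondecreasing functions of $|s-t_j|$. By (I) and (10), $L_\nu^+$ preserves the admissibility of this pair.

Apply this first to $\psi=1$ and $\phi(a)=\alpha+\alpha(\alpha-1)a^2$. Here $\Psi=\cosh^\alpha$, $\Phi=\Psi''$ and $q(s)=\phi(\tanh s)$, so the hypotheses hold. Convolution commutes with differentiation. Therefore $(\hat\psi,\hat\psi'')$ satisfies (11) for every $\psi\in\mathcal K$, and so $\hat\psi''/\hat\psi$ is nondecreasing in $|s|$. This proves the first assertion. The previous paragraph now applies to every admissible pair, which settles $L_\nu^+$.

(III) For $b\in[0,1)$, the Wronskian of $(L_b^-\psi,L_b^-\phi)$ is
$$b\Big(\frac{1-a^2b^2}{1-a^2}\Big)^{\alpha-1}W(ab).$$
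For $a\ge0$ this is a product of nonnegative nondecreasing functions of $a$, so the pair is admissible.

To sum over $b$, we use (I) at a fixed point $a=\tanh s\ge0$. The ratio $g_b=(\phi/\psi)(ab)$ is nondecreasing in $b$. It remains to prove the same for $q_b$, the ratio $q$ of $L_b^-\psi$ at $s$.

For the single function $\kappa(c\,\cdot)$ with $c=\tanh t$, this ratio is
$$\Theta(c)=\frac{(\cosh^\alpha)''(s+t)+(\cosh^\alpha)''(s-t)}{\cosh^\alpha(s+t)+\cosh^\alpha(s-t)}.$$
The expression is symmetric in $s,t$, so the first assertion shows that $\Theta$ is nondecreasing in $c$. For $\psi=\sum_j\rho_j\kappa(c_j\,\cdot)$, the number $q_b$ is the mean of $\Theta(bc_j)$ under weights proportional to $\rho_j\kappa(abc_j)$. Under these weights, for $b>0$,
$$\frac{dq_b}{db}=\mathbb E\big[c_j\Theta'(bc_j)\big]+\frac1b\operatorname{Cov}\Big(\Theta(bc_j),\ \frac{abc_j\,\kappa'(abc_j)}{\kappa(abc_j)}\Big).$$
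Both terms are nonnegative, the second by (9) and Chebyshev's inequality. ∎

The order enters the recursion (3) only through the weight $(1+\sigma ab)^\alpha$. The next lemma gives the sign of its effect.

**Lemma 4.** *Let $(\psi,\phi)$ be admissible and let $g=\phi/\psi$. Write $d=(a+\sigma b)/(1+\sigma ab)$, and give $(a,b,\sigma)$ probability proportional to $\nu(\{a\})\nu(\{b\})(1+\sigma ab)^\alpha\psi(d)$. Then*
$$\operatorname{Cov}\big(\ln(1+\sigma ab),\,g(d)\big)\ge0.$$

*Proof.* Given $(a,b)$, both variables are nondecreasing in $\sigma$, so their conditional covariance is nonnegative. It suffices to show that the FKG inequality applies to their conditional means.

(I) In the coordinates $s,t\ge0$, the law of $(a,b)$ is a product measure weighted by $K(s,t)=\Psi(s+t)+\Psi(s-t)$. The function $\Psi$ is even and convex. By Lemma 3, for $0\le u\le v$,
$$\Psi'(v)^2-\Psi'(u)^2=\int_u^vq\,d(\Psi^2)\le q(v)\big(\Psi(v)^2-\Psi(u)^2\big).\tag{12}$$
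Taking $u=0$ shows that $\Psi$ is log-convex. Taking $u=|s-t|$ and $v=s+t$ gives
$$K_sK_t=\Psi'(v)^2-\Psi'(u)^2\le K\,q(v)\big(\Psi(v)-\Psi(u)\big)\le K\big(\Psi''(v)-\Psi''(u)\big)=KK_{st}.$$
This is the FKG condition.

(II) We have $\mathbb E[g(d)|a,b]=L_b^+\phi(a)/L_b^+\psi(a)$. This is nondecreasing in $a$ by Lemma 3, and in $b$ by symmetry.

(III) Let $\bar\sigma=\mathbb E[\sigma|a,b]$. Since $\psi$ is nondecreasing on $[0,1)$,
$$\frac{1+\bar\sigma}{1-\bar\sigma}=\frac{\Psi(s+t)}{\Psi(s-t)}\ge\Big(\frac{1+ab}{1-ab}\Big)^\alpha.$$
Thus $\bar\sigma\ge ab$. By log-convexity and symmetry, $\bar\sigma$ is nondecreasing in $s$ and in $t$. The conditional mean of $\ln(1+\sigma ab)$ is
$$\tfrac{1+\bar\sigma}2\ln(1+ab)+\tfrac{1-\bar\sigma}2\ln(1-ab).$$
Its partial derivative in $\bar\sigma$ is nonnegative, and its partial derivative in $ab$ is $(\bar\sigma-ab)/(1-a^2b^2)\ge0$. So it too is nondecreasing in $s$ and in $t$. ∎

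We also need an estimate that stays uniform as $\alpha\to\infty$.

**Lemma 5.** *There is an absolute constant $\delta_0>0$ such that, for all $2\le\alpha<\infty$ and all profiles,*
$$1-h\le\delta_0\ \Rightarrow\ 1-h^-\le(1-h)/4,\qquad h\le\delta_0\ \Rightarrow\ h^+\le h/4.$$

*Proof.* Put $k=\alpha-1$, and let $a,b$ be independent with a common law chosen as follows.

- For the first claim, use the law $\nu$, and set $u=1-\mathsf e$, $v=u(ab)$, $\bar u=1-h$, $\bar v=1-h^-$.
- For the second, use the law $\kappa\nu/\nu(\kappa)$, and set $u=\mathsf e$, $v=\mathsf e(a)+\mathsf e(b)-\mathsf e(ab)$, $\bar u=h$, $\bar v=h^+$.

In both cases $v\le\min(u(a),u(b))$. By (1) and the chain rule, $\mathbb E2^{ku(a)}=2^{k\bar u}$ and $\mathbb E2^{kv}=2^{k\bar v}$.

We claim that, for some absolute $\eta>0$,
$$\min(u(a),u(b))\le\eta\ \Rightarrow\ v\le(u(a)+u(b))/16.\tag{13}$$
This is immediate unless $u(a),u(b)\le16\eta$. The function $\mathsf e$ lies between its versions of orders $\infty$ and 2. So for small $\eta$, uniformly in $\alpha$, the biases $a,b$ are then near 0 in the first case and near 1 in the second.

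In the first case, (9) gives $u'(bx)\le2u'(x)$ for $x\in[0,1)$, and hence $v\le2b\,u(a)$. In the second case, $\mathsf e(1-2x)=\frac{\alpha}{k\ln2}(x+O(x^2))$ uniformly in $\alpha\ge2$, and hence $v=O((u(a)+u(b))^2)$. Both give (13).

For $u>\eta$ we have $2^{ku/2}\le(2^{ku}-1)/(2^{k\eta/2}-2^{-k\eta/2})$. Use (13) and Jensen's inequality where (13) applies, and $v\le(u(a)+u(b))/2$ elsewhere. This gives
$$2^{k\bar v}\le2^{k\bar u/8}+\Big(\frac{2^{k\bar u}-1}{2^{k\eta/2}-2^{-k\eta/2}}\Big)^2.$$
For $\bar u\le\eta/4$, the last term is at most $Ck^22^{-k\eta/2}\bar u^2$, with $C$ absolute. Therefore $\bar v\le\bar u/8+C'\bar u^2$ with $C'$ absolute, and the lemma follows. ∎

### B. Critical Orders of the Recursive Transformation

Let $D$ be the smallest nonnegative number such that
$$\ln P_Y(y')-\ln P_Y(y)\le D(a_y-a_{y'})\quad\text{whenever }a_y>a_{y'}.\tag{14}$$
It is finite because $\mathcal Y$ is finite. For $1<A<\infty$, let $\tau_n$ be the total variation of $\alpha\mapsto h_n(\alpha)$ on $[1,A]$. Its mean is bounded independently of the block-length.

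**Lemma 6.** *For every $n$,*
$$\mathbb E\tau_n\le H_1(X|Y)-H_A(X|Y)+5D\ln A.$$

*Proof.* First assume that all $a_y<1$. For $w\in\mathbb R^{\mathcal Y}$, put $\mu_0=\sum_y\exp(w_y)\delta_{a_y}$. Along a fixed path, define unnormalized measures by $\mu_{j+1}(f)=\mu_j(L_jf)$, where $L_j=L_{\mu_j}^{B_{j+1}}$. Their supports lie in $[0,1)$ and do not depend on $\alpha$ or $w$. Let $F_n(\alpha,w)$ be the entropy (1) of $\mu_n/\mu_n(1)$. Then $h_n(\alpha)=F_n(\alpha,\alpha\ln P_Y)$.

(I) We show that for $\alpha>1$,
$$\partial_\alpha F_n\le0,\qquad\xi\cdot\nabla_wF_n\le0\ \text{ if }(\xi_y)\text{ and }(a_y)\text{ are similarly ordered}.\tag{15}$$
For a fixed profile, (1) is nonincreasing in $\alpha$. So it suffices to hold the function $\kappa$ fixed and show that $\bar\kappa=\mu_n(\kappa)/\mu_n(1)$ has nonnegative derivative in each of these directions. Let a dot denote this derivative.

At the given parameter values, define
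$$(\psi_n,\phi_n)=(1,\kappa-\bar\kappa),\qquad(\psi_j,\phi_j)=(L_j\psi_{j+1},L_j\phi_{j+1}).$$
All these pairs are admissible by Lemma 3, and $\mu_j(\phi_j)=0$ for every $j$. The derivative of $\bar\kappa$ is $\dot\mu_n(\phi_n)/\mu_n(1)$. Since $L^\pm_bf(a)$ is symmetric in $a,b$,
$$\dot\mu_{j+1}(\phi_{j+1})=2\dot\mu_j(\phi_j)+\Delta_j.$$
Here $\Delta_j=0$ unless we differentiate in $\alpha$ and $B_{j+1}$ is a plus step. In that case, with $d$ as in Lemma 4,
$$\Delta_j=\frac12\sum_{a,b,\sigma}\mu_j(\{a\})\mu_j(\{b\})(1+\sigma ab)^\alpha\ln(1+\sigma ab)\,\phi_{j+1}(d).$$
Because $\mu_{j+1}(\phi_{j+1})=0$, this is a positive multiple of the covariance in Lemma 4 for the pair $(\psi_{j+1},\phi_{j+1})$. Thus $\Delta_j\ge0$.

It remains to check that $\dot\mu_0(\phi_0)\ge0$. In the direction of $\alpha$ it is zero. In the direction $\xi$ it equals $\sum_y\exp(w_y)\xi_y\phi_0(a_y)$. This is a positive multiple of the covariance of $\xi_y$ and $(\phi_0/\psi_0)(a_y)$ under weights proportional to $\exp(w_y)\psi_0(a_y)$. Chebyshev's inequality completes the proof of (15).

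(II) Write $\mathbf a=(a_y)$. By (14), $\ln P_Y+D\mathbf a$ and $\mathbf a$ are similarly ordered. Hence (15) gives
$$h_n'(\alpha)\le-D\,\mathbf a\cdot\nabla_wF_n,$$
and shows that the right side is nonnegative. By the chain rule, $\mathbb EF_n=F_0$ identically in $w$. So, with $\nu$ the initial profile,
$$\mathbb E\max(h_n'(\alpha),0)\le-D\,\mathbf a\cdot\nabla_wF_0=\frac D{(\alpha-1)\ln2}\Big(\frac{\nu(a\kappa)}{\nu(\kappa)}-\nu(a)\Big).$$
As $1\le\kappa\le2^{\alpha-1}$, the bracket is at most $1-1/\nu(\kappa)\le1-2^{1-\alpha}$. The right side is therefore at most $D\min\{1,1/((\alpha-1)\ln2)\}\le5D/(2\alpha)$. The lemma now follows from
$$\tau_n=h_n(1)-h_n(A)+2\int_1^A\max(h_n',0)\,d\alpha.$$

(III) If some $a_y=1$, multiply all biases by $1-\varepsilon$ and keep $P_Y$ fixed. This replaces $D$ by $D/(1-\varepsilon)$. As $\varepsilon\to0$, each $h_n(\alpha)$ converges to its original value, and total variation is lower semicontinuous under pointwise limits. ∎

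**Definition 3.** An order $\alpha\in(0,\infty]$ is *critical* for a path if $h_n(\alpha)$ converges neither to 0 nor to 1. The set of critical orders is denoted by $\mathcal C$.

**Theorem 2.** *For every binary source with finite $\mathcal Y$, the following hold with probability one.*

1. *The set $\mathcal C$ is closed in $(0,\infty]$, has Lebesgue measure zero, and does not contain $\infty$. Outside $\mathcal C$, the functions $h_n$ converge locally uniformly to a $\{0,1\}$-valued function.*
2. *At every critical order, $\liminf h_n(\alpha)=0$ and $\limsup h_n(\alpha)=1$.*
3. *Only finitely many orders in $[1,\infty]$ are critical.*

*Moreover, for every $1<A<\infty$,*
$$\mathbb E\,\big|\mathcal C\cap[1,A]\big|\le H_1(X|Y)-H_A(X|Y)+5D\ln A.\tag{16}$$

*Proof.* If all biases are 0, or all are 1, then $h_n$ is identically 1 or 0. Otherwise $0<h_0(\alpha)<1$ at every finite order, and Lemma 2 applies.

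(I) On a regular path, $\Lambda$ and $\Lambda'$ are locally uniform limits of continuous functions of $\alpha\in(0,\infty)$. Hence the sets $\{\Lambda>0\}$ and $\{\Lambda'>0\}$ are open, and by (5) the convergence of $h_n$ on them is locally uniform. The finite critical orders are exactly those in Case 3, which gives their oscillation. By part (I) of the proof of Theorem 1, each fixed finite order is almost surely not critical. Fubini's theorem shows that $\mathcal C$ is almost surely null.

(II) We next treat a neighbourhood of $\infty$. By continuity, $h_n(\infty)$ is a bounded martingale. For any finite source with order-$\infty$ entropy $h$, scale the joint distribution $P$ so that its largest entry is 1. Then $\max_y\sum_xP(x,y)=2^h$, and Cauchy–Schwarz gives
$$2^{h^+}=\max_{u,y_1,y_2}\sum_xP(u\oplus x,y_1)P(x,y_2)\le\max_y\sum_xP(x,y)^2\le1+(2^h-1)^2.$$
The right side is less than $2^h$ for $0<h<1$. Plus steps occur infinitely often, so the limit of $h_n(\infty)$ is almost surely 0 or 1.

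Suppose the limit is 0. Almost surely $M_n=2^{S_n'}4^{-S_n}\to0$, so there are arbitrarily large $k$ with $M_n\le M_k$ for all $n\ge k$. Choose such a $k$ with $h_k(\infty)<\delta_0$. Then $h_k\le\delta_0$ on some interval $[A_0,\infty]$ with $2\le A_0<\infty$. Lemma 5 and the bound $h^-\le2h$ give, by induction,
$$h_n(\alpha)\le\delta_0M_n/M_k\qquad(n\ge k,\ \alpha\ge A_0).$$
Thus $h_n\to0$ uniformly on $[A_0,\infty]$. If the limit is 1, exchange the two signs and replace $h_n$ by $1-h_n$. This completes statements 1 and 2, and shows that $\mathcal C$ is bounded.

(III) Fix $A$. Total variation is convex, so $\tau_n$ is a submartingale. By Lemma 6 it converges almost surely to a finite limit $\tau$, and by Fatou's lemma $\mathbb E\tau$ is at most the right side of (16).

Take a regular path on which $\tau_n\to\tau$ and on which neither $A$ nor any rational order is critical. Let $\alpha_1<\dots<\alpha_m$ be critical orders in $[1,A]$. Choose non-critical orders $\beta_j$ with
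$$1=\beta_0<\alpha_1<\beta_1<\dots<\alpha_m<\beta_m=A,$$
and let $\chi_j=\lim h_n(\beta_j)$. By Case 3 of Lemma 2, all the $h_n(\alpha_j)$ tend to 0 along one common sequence of times, and to 1 along another. These two sequences give
$$\tau\ge\sum_{j=1}^m(\chi_{j-1}+\chi_j),\qquad\tau\ge\sum_{j=1}^m(2-\chi_{j-1}-\chi_j).$$
Adding them yields $m\le\tau$, which proves (16). Statement 3 follows by taking all integers $A\ge2$ and using (II). ∎

Critical orders do occur. If the limits at $\alpha<\beta$ differ, statement 1 forces a critical order between them. This has probability at least $|H_\alpha(X|Y)-H_\beta(X|Y)|$.

### C. Nested Polarized Sets

The condition $D=0$ says that an output with larger bias is never less likely. It holds for sources without side information, for sources with uniform $P_Y$, and for the BSC with any input distribution.

**Theorem 3.** *Let $\mathcal Y$ be finite and $D=0$. If $0<\alpha\le\beta\le\infty$ and $\beta\ge1$, then for every $N=2^n$ and every index $i$,*
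$$H_\beta(U^i|Y^{1:N}U^{1:i-1})\le H_\alpha(U^i|Y^{1:N}U^{1:i-1}).$$

*Proof.* (I) The variable $\tau_n-(h_n(1)-h_n(A))$ is nonnegative, and by Lemma 6 its mean is at most 0. So it vanishes for each of the $2^n$ words, which means that $h_n$ is nonincreasing on $[1,A]$. Since $A$ is arbitrary and $h_n$ is continuous, this holds on $[1,\infty]$.

(II) It remains to show that $h_n(\alpha)\ge h_n(1)$ for $\alpha<1$. We use the usual degradation order: $\nu\preceq\nu'$ if $\nu(f)\le\nu'(f)$ for every continuous even convex $f$ on $[-1,1]$. Let $\tilde L_b^+$ be the plus operator of order 1, so that $\tilde L_b^+1=1$. Both $L_b^-$ and $\tilde L_b^+$ preserve this class of functions, the latter because the perspective of a convex function is convex. Replacing one copy of the profile at a time shows that both order-1 transformations preserve $\preceq$.

For $\alpha<1$ and $f$ in this class,
$$L_b^+f(a)\le\kappa(ab)\,\tilde L_b^+f(a).$$
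Indeed, the term $\sigma=1$ carries the larger value of $f$, and its normalized weight is no larger at order $\alpha$ than at order 1. On $[0,1]^2$, the factor $\kappa(ab)$ is nonincreasing in each variable and $\tilde L_b^+f(a)$ is nondecreasing. Harris's inequality and (3) give $\nu^+(f)\le\nu(\tilde L_\nu^+f)$. Thus the order-$\alpha$ plus transform of a profile is $\preceq$ its order-1 plus transform.

Since $D=0$, Chebyshev's inequality shows that the initial order-$\alpha$ profile is $\preceq$ the initial order-1 profile. By induction the same holds after every step. Finally, (1) is nonincreasing in the order for a fixed profile, and the order-1 function $\mathsf e$ is even and concave. Hence $h_n(\alpha)\ge h_n(1)$. ∎

For these sources we obtain the full joint limit law of the orders in $[1,\infty]$.

**Corollary 1.** *Let $\mathcal Y$ be finite and $D=0$. There is a random $\alpha^*\in[1,\infty]$ such that, almost surely, $h_n(\alpha)\to1$ for all $1\le\alpha<\alpha^*$ and $h_n(\alpha)\to0$ for all $\alpha>\alpha^*$. Its law is given by*
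$$\Pr[\alpha^*>\alpha]=H_\alpha(X|Y),\qquad1\le\alpha<\infty.$$
*Furthermore, (16) holds with equality.*

*Proof.* Let $\alpha^*=\sup(\{1\}\cup\{\alpha\ge1:h_n(\alpha)\to1\})$. The two limits follow from Theorem 3, since almost surely no rational order is critical. The set of orders with limit 1 is open, so $\alpha^*>\alpha$ exactly when $h_n(\alpha)\to1$. This has probability $H_\alpha(X|Y)$. Equality in (16) follows from the remark after Theorem 2. ∎

For instance, the uniform-input BSC with crossover probability 0.2, studied numerically in [3], has $H_1-H_\infty=0.4$. So with probability 0.4 a path has exactly one critical order in $[1,\infty]$, and otherwise it has none there.

### D. An Example Below Order One

**Proposition 2.** *For every $\beta\in(0,1)$, there are an order $\alpha\in(0,\beta)$ and a source with finite $\mathcal Y$ and uniform $P_Y$ such that, with positive probability, $h_n(\alpha)\to0$ and $h_n(\beta)\to1$.*

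*Proof.* Let $Y$ be uniform on $2M$ letters. Give $M$ of them bias 0 and the others the biases $\tanh(js)$, $1\le j\le M$. The initial profile is the same at every order. From (3),
$$\lim_{s\to\infty}\lim_{\alpha\to0}T^+(\alpha)=\frac34-\frac1{8M},\qquad\lim_{s\to\infty}T^+(\beta)=\frac{2+2^{\beta-1}}{3+2^{\beta-1}}<\frac34.$$
So we can choose $M$, then $s$, then $\alpha<\beta$, such that $t=T^+(\alpha)$ and $t'=T^+(\beta)$ satisfy $0<t'<t<1$.

Choose $\varepsilon\in(0,1)$ so small that $t'<t^\theta$, where $\theta=\ln(2+\varepsilon)/\ln(2-\varepsilon)$. By (4) there is $\delta\in(0,1)$ such that, at both orders, $(2-\varepsilon)T\le T^+\le(2+\varepsilon)T$ whenever $T\le\delta$.

After the first plus step, apply $k$ minus steps, with $k$ large. The two values of $T$ become $t^{2^k}$ and $(t')^{2^k}$. Then apply plus steps until the order-$\alpha$ value first exceeds $\delta$. Their number $m$ satisfies $(2-\varepsilon)^mt^{2^k}\le1$. During these steps the order-$\beta$ value stays at most
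$$(2+\varepsilon)^m(t')^{2^k}\le(t'/t^\theta)^{2^k},$$
which tends to 0 with $k$. By (5), for large $k$ the resulting sub-channel has $h(\beta)>h(\alpha)$. Given that the path reaches it, the limits at $\beta$ and $\alpha$ are 1 and 0 with probability at least $h(\beta)-h(\alpha)>0$. ∎

## IV. Concluding Remarks

We have determined the polarization rate asked for in [3] at every finite positive order. For finite output alphabets we have also shown that, almost surely, the limiting state changes only finitely often as the order runs through $[1,\infty]$. Below order 1 our description is weaker. The critical set there is relatively closed and null, but we do not know whether it is locally finite. We also do not know whether the polarized sets of the BSC are nested on $(0,1)$. Non-binary alphabets remain to be studied, since Lemma 3 relies on describing a posterior by a single real number.
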